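# Learning Decision Trees under All Smoothed Distributions: Polynomial Time with Unlabeled Preprocessing or a Few Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a question of Kalai and Teng (2008): can decision trees be learned efficiently from random examples when an arbitrary input distribution is perturbed by flipping its bits at randomly chosen rates? We prove two polynomial-time results, with no assumption on the distribution. First, every distribution has a polynomial-size summary, independent of the target, with which decision trees are learnable in polynomial time. The summary can be computed from polynomially many unlabeled examples in quasi-polynomial time. This answers the distribution-specific, non-uniform version of the question. Second, no preprocessing is needed if the examples come from $O(\log\log n)$ independently perturbed sources. Both results follow from a condition under which the correlation of a test with the label survives arbitrary dependence among the inputs. With one source and no preprocessing, we obtain only time $n^{O(\sqrt{\log n})}$, and polynomial time remains open.

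## 1 Introduction

Decision trees are among the most widely used predictors, but their worst-case theory is discouraging. The classical algorithm learns a tree with $s$ leaves over $n$ bits in time $n^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989). Statistical query algorithms need time $n^{\Omega(\log n)}$ for polynomial-size trees even under the uniform distribution (Blum et al., 1994). There is also cryptographic evidence against polynomial-time distribution-free learning (Vardi, 2026).

Smoothed analysis shows that some of this hardness is fragile. Kalai and Teng (2008) learn decision trees in polynomial time under any bounded product distribution whose means are randomly perturbed. The result extends to DNF formulas (Kalai et al., 2009; Feldman, 2012). These algorithms rely on independence of the input bits, which limits the number of monomials that can correlate with the label.

Kalai and Teng (2008, Section 6) proposed a model without independence and left it open. An input is drawn from an arbitrary distribution, and its bits are flipped at small random rates that are fixed in advance. For a different perturbation, Chandrasekaran and Klivans (2025) learn $O(\log n)$-juntas under Markov random fields of logarithmic degree, after an unsupervised phase that recovers the graph. Their method needs a sparse graph and a target with few relevant variables.

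In this paper, we work in the model of Kalai and Teng with arbitrary distributions and trees of arbitrary depth. We show that supervised learning takes polynomial time after an unsupervised phase, which need only produce next-bit predictors passing certain correlation tests. We also show that a doubly logarithmic number of independent perturbations removes the need for this phase.

## 2 Learning under smoothed distributions

Section 2.1 defines the model. Sections 2.2 and 2.3 state the two results, and Section 2.4 discusses their scope.

### 2.1 Problem description

Fix a constant $c\in(0,1/4]$. All implicit constants depend only on $c$. Let $D$ be any distribution on $\{-1,1\}^n$, and let $f:\{-1,1\}^n\to\{-1,1\}$ be a decision tree with at most $s$ leaves.

After $D$ and $f$ are fixed, a perturbation $\theta=(a,b)$ is drawn uniformly from $[0,c]^{2n}$. To sample $x\sim D_\theta$, draw $z\sim D$ and flip its bits independently. Bit $j$ is flipped with probability $a_j$ if $z_j=1$, and with probability $b_j$ if $z_j=-1$. A labeled example is $(x,f(x))$. The learner never sees $z$.

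For accuracy and confidence parameters $\varepsilon,\delta\in(0,1/2]$, let $Q=ns/(\varepsilon\delta)$. Throughout, $K=O(\log(s/(\varepsilon\delta)))$ is the degree bound supplied by Lemma 1 below.

We write $\chi_T(x)=\prod_{j\in T}x_j$ and $\partial_jf=(f|_{x_j=1}-f|_{x_j=-1})/2$. The operator $\partial_T$ is the composition of the $\partial_j$ for $j\in T$. The Fourier coefficient $\hat f(T)$ is the mean of $\partial_Tf$ under the uniform distribution. We use $\mathbb E_\theta$ for expectation over an example with $\theta$ held fixed.

### 2.2 Result with unlabeled preprocessing

**Theorem 1.** *There are algorithms* Pre *and* Learn *for which the following statements hold for every $D$ and $f$.*

1. Pre *uses $Q^{O(1)}$ unlabeled examples from $D_\theta$, runs in time $Q^{O(1)}n^{O(K)}$, and outputs a circuit of size $Q^{O(1)}$.*
2. *Given this circuit and labeled examples from $D_\theta$,* Learn *runs in time $Q^{O(1)}$. With probability at least $1-\delta$ over $\theta$, the examples and the algorithms' coins, it outputs $h$ with $\Pr_{x\sim D_\theta}[h(x)\ne f(x)]\le\varepsilon$.*
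3. *If* Learn *is also given $\theta$, the same guarantee holds with a circuit fixed in advance that depends only on $(D,s,\varepsilon,\delta)$.*

In statements 1 and 2, neither algorithm is given $D$ or $\theta$. The proof is in Section 4.

### 2.3 Result with several sources

Suppose now that the learner can draw examples labeled by $f$ from $r$ sources. Source $i$ has an arbitrary base distribution $D^{(i)}$ and a perturbation $\theta^{(i)}$. The perturbations are independent. The base distributions may be equal or different, and all of these objects are unknown.

**Theorem 2.** *For every $r\ge1$, there is an algorithm that runs in time $Q^{O(K^{1/(r+1)})}$, without preprocessing, and with probability at least $1-\delta$ outputs a hypothesis with error at most $\varepsilon$ on the first source. In particular, polynomial time is achieved with*
$$r=\lceil\log_2K\rceil\le\log_2\log_2\frac{s}{\varepsilon\delta}+O(1).$$

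The proof is in Appendix C.

### 2.4 Scope and the role of the perturbation

For $s=\mathrm{poly}(n)$ and inverse-polynomial $\varepsilon$ and $\delta$, Theorem 1 gives a polynomial-size learner tailored to the input distribution. The preprocessing never sees a label, so its output can be reused for many targets. By a union bound, it serves any polynomial number of targets fixed before the perturbation.

Knowledge of the distribution alone does not explain this result. If $D$ is uniform and $a=b$, then $D_\theta$ is uniform, and the statistical query lower bound applies even to a learner that knows $D_\theta$ exactly.

Neither theorem assumes mixing, bounded correlations or a graphical structure. The distribution $D$ need not be efficiently samplable. The exponents in our bounds grow quickly as $c$ decreases, and we have not optimized them.

## 3 A non-cancellation condition beyond decision trees

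This section gives a result that holds for every target function. Put
$$\rho_j=1-a_j-b_j,\qquad \mu_j=b_j-a_j,$$
so that $\mathbb E_\theta[x_j\mid z]=\rho_jz_j+\mu_j$.

We recode each input $x$ as a random vector $\xi\in\{-1,1\}^n$. Its bits are independent given $x$, with
$$\mathbb E_\theta[\xi_j\mid x]=\kappa_j(x_j-\mu_j-\nu_j).$$
We use two choices of the constants.

- **Unknown rates.** Take $\kappa_j=1/2$ and $\nu_j=\rho_j\mathbb E z_j$. Then $\mu_j+\nu_j=\mathbb E_\theta x_j$, which can be estimated from data.
- **Known rates.** Take $\kappa_j=1/(3\rho_j)$ and $\nu_j=0$.

In both cases the conditional mean lies in $[-1,1]$, we have $\kappa_j\ge1/3$, and the constants depend only on $(D,\rho)$. The bits of $\xi$ are independent given $z$, with means $\kappa_j(\rho_jz_j-\nu_j)$. Hence **the law of $\xi$ does not depend on $\mu$**. With known rates, it depends only on $D$.

Call a random function $g:\{-1,1\}^n\to\mathbb R$ an *admissible test for $T$* if

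- $g$ is conditionally independent of $\mu$ given $\rho$, and
- $\partial_Tg$ is a constant function of absolute value at least $1/2$.

**Theorem 3.** *Let $f$ be any real function on $\{-1,1\}^n$, and let $g$ be an admissible test for $T$. For all $\gamma,\tau>0$,*
$$\Pr\Big[\,|\mathbb E_\theta\,\partial_Tf|\ge\gamma\ \text{ and }\ |\mathbb E_\theta[f(x)g(\xi)]|\le\tau\Big]\le2\left(\frac\tau\gamma\right)^{1/4}\left(\frac4{\sqrt c}\right)^{|T|}.$$

The proof is in Appendix A. The correlation $\mathbb E_\theta[f(x)g(\xi)]$ is a polynomial in $\mu$, and its coefficient of $\prod_{j\in T}\mu_j^2$ is a nonzero multiple of $\mathbb E_\theta\,\partial_Tf$. A factor $\mu_j^2$ can arise only when the target and the test both read bit $j$. Correlations with other bits cannot cancel this coefficient.

We are therefore free to subtract the effects of such correlations from a test, as long as the subtraction does not use $\mu$. Anything computed from unlabeled samples of $\xi$ meets this requirement.

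## 4 Application of the condition to decision trees

We first state what is needed from the target. The proof is in Appendix B.

**Lemma 1.** *There are parameters $2\le K=O(\log(s/(\varepsilon\delta)))$ and $\Lambda,1/\tau=(s/(\varepsilon\delta))^{O(1)}$ with the following property. For every tree $f$ with at most $s$ leaves, there are*

- *a family $\mathcal T$ of nonempty sets of size at most $K$, closed under taking nonempty subsets, and*
- *a polynomial $F=\sum_{T\in\mathcal T\cup\{\emptyset\}}w_T\chi_T$ with $\|w\|_1\le\Lambda$,*

*such that the following statements hold for every $D$.*

1. *With probability at least $1-\delta/10$, we have $\mathbb E_\theta|f-F|\le\varepsilon/2$.*
2. *For any admissible tests $(g_T)_{T\in\mathcal T}$, with probability at least $1-\delta/(10K)$, we have $|\mathbb E_\theta[f(x)g_T(\xi)]|\ge\tau$ for all $T\in\mathcal T$.*

It remains to construct admissible tests of which only a few can correlate with the label.

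A *model* is a sequence of predictors $p_j:\{-1,1\}^{j-1}\to[-1,1]$, for $j\in[n]$. Define its residuals by
$$e_j(\xi)=\xi_j-p_j(\xi_1,\dots,\xi_{j-1}),\qquad e_T=\prod_{j\in T}e_j.$$
If $j=\max T$, then $\partial_je_T=e_{T\setminus\{j\}}$. By induction,
$$\partial_Te_T=1.\tag{1}$$

Call the model *$\alpha$-accurate* if
$$|\mathbb E_\theta[e_je_Ae_B]|\le\alpha\quad\text{for all }j\text{ and all }A,B\subseteq[j-1]\text{ with }|A|,|B|\le K.\tag{2}$$

**Lemma 2.** *For $\alpha\in(0,1)$, an $\alpha$-accurate model can be found with probability at least $1-\delta/10$ from $N=\mathrm{poly}(n,2^K,1/\alpha,\log(1/\delta))$ samples of $\xi$, in time $\mathrm{poly}(N)\,(n+1)^{2K}$. One circuit of size $\mathrm{poly}(n,2^K,1/\alpha)$ computes all its predictors.*

*Proof.* We construct $p_1,\dots,p_n$ in order. When we reach $p_j$, the functions $\phi=\pm e_Ae_B$ in (2) are already fixed. They depend only on earlier bits and satisfy $|\phi|\le4^K$.

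Start with $p_j=0$. In each round, use fresh samples to estimate every $\mathbb E_\theta[e_j\phi]$ within $\alpha/4$. If no estimate exceeds $3\alpha/4$, stop. Condition (2) then holds for $j$.

Otherwise we have found $\phi$ with $\mathbb E_\theta[e_j\phi]\ge\alpha/2$. Add $\eta\phi$ to $p_j$, where $\eta=\alpha/(2\cdot16^K)$. The loss $\mathbb E_\theta(\xi_j-p_j)^2$ falls by at least
$$\eta\alpha-\eta^216^K=\frac{\alpha^2}{4\cdot16^K}.$$
Next, clip $p_j$ to $[-1,1]$, which cannot increase the loss. Then round it to a dyadic grid in $[-1,1]$ of mesh at most $\alpha^2/(32\cdot16^K)$. The loss is $4$-Lipschitz on this interval, so rounding costs at most half of the gain.

The initial loss is $1$, so there are at most $8\cdot16^K/\alpha^2$ updates. We impose this cap in every run. Each round considers at most $2(n+1)^{2K}$ functions, and Hoeffding's inequality gives the sample bound.

To evaluate the model, compute and store $e_1,e_2,\dots$ in order. Each update multiplies at most $2K$ stored values, and rounding keeps their bit lengths short. The circuit size is therefore polynomial. ∎

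**Lemma 3.** *Suppose that the model is $\alpha$-accurate and that $d\le K$. For all real coefficients $(u_T)_{|T|=d}$,*
$$\mathbb E_\theta\Big(\sum_Tu_Te_T\Big)^2\le4^d\|u\|_2^2+(4^d-1)\alpha\|u\|_1^2.$$
*If $\alpha\le\tau^2/(8\cdot4^K)$, then at most $8\cdot4^K/\tau^2$ sets of size $d$ satisfy $|\mathbb E_\theta[f(x)e_T(\xi)]|\ge\tau/2$.*

*Proof.* We use induction on $d$, the case $d=0$ being immediate. Group the sets by their largest element:
$$\sum_Tu_Te_T=\sum_je_jS_j,\qquad S_j=\sum_{T:\max T=j}u_Te_{T\setminus\{j\}}.$$
If $j=\max T>\max T'$, then $e_Te_{T'}=e_je_{T\setminus\{j\}}e_{T'}$, whose mean is bounded by (2). Pairs from different groups thus contribute at most $\alpha\|u\|_1^2$.

Since $|e_j|\le2$, the induction hypothesis bounds the remaining terms by
$$4\sum_j\mathbb E_\theta S_j^2\le4^d\|u\|_2^2+(4^d-4)\alpha\|u\|_1^2.$$
This proves the first claim.

For the second, suppose that $N\ge1$ sets satisfy the stated inequality. Let $u_T$ be the sign of the correlation on these sets and zero elsewhere. Cauchy–Schwarz gives
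$$N^2\tau^2/4\le4^K(N+\alpha N^2)\le4^KN+N^2\tau^2/8,$$
and the bound follows. ∎

*Proof of Theorem 1.* Assume at first that the recoding is exact.

**Preprocessing.** Pre applies Lemma 2 with $\alpha=\tau^2/(8\cdot4^K)$. It sees only samples of $\xi$, so the model is conditionally independent of $\mu$ given $\rho$. By (1), each $e_T$ is an admissible test for $T$.

**Search.** Learn starts with $\mathcal L_0=\{\emptyset\}$. For $d=1,\dots,K$, it considers all sets obtained by adding one new element to a member of $\mathcal L_{d-1}$. It estimates $\mathbb E_\theta[f(x)e_T(\xi)]$ within $\tau/4$ for each such $T$, using fresh examples. The sets whose estimates have absolute value at least $3\tau/4$ form $\mathcal L_d$. The algorithm aborts if $|\mathcal L_d|>8\cdot4^K/\tau^2$.

Since $|e_T|\le2^K$, polynomially many examples make all estimates accurate with probability at least $1-\delta/10$. If they are accurate and the model satisfies (2), Lemma 3 shows that the algorithm does not abort. On the event in Lemma 1(2), induction on $d$ shows that $\mathcal L=\bigcup_d\mathcal L_d$ contains $\mathcal T\cup\{\emptyset\}$.

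**Fitting.** On a fresh sample, Learn minimizes the empirical mean of
$$\Big|f(x)-\sum_{T\in\mathcal L}w_T\chi_T(x)\Big|\quad\text{subject to }\|w\|_1\le\Lambda.$$
This is a linear program. Let $\hat F$ be its solution.

We use the standard Rademacher bound for $\ell_1$-bounded linear predictors with a Lipschitz loss (Shalev-Shwartz and Ben-David, 2014, Chapter 26). With $N$ examples and probability at least $1-\delta/10$, empirical and true losses differ uniformly by $O\big(\Lambda\sqrt{\log(2|\mathcal L|/\delta)/N}\big)$, where we take $\Lambda\ge1$. A polynomial $N$ makes this at most $\varepsilon/4$.

The polynomial $F$ of Lemma 1 is feasible. On the event in Lemma 1(1), we therefore have $\mathbb E_\theta|f-\hat F|\le\varepsilon$. The output $h=\operatorname{sign}\hat F$ has error at most $\varepsilon$, because $|f-\hat F|\ge1$ wherever $h\ne f$.

**Approximate recoding.** The run above recodes at most $N_0=Q^{O(1)}$ examples. From a separate sample, estimate each $\mathbb E_\theta x_j$ within $\delta/(20nN_0)$, with total failure probability at most $\delta/20$. The actual and exact recodings can then be coupled to agree on all $nN_0$ bits, except with probability $\delta/20$.

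We have excluded six events, each of probability at most $\delta/10$. This proves statements 1 and 2.

For statement 3, use the recoding for known rates. The law of $\xi$ now depends only on $D$, and Lemma 2 shows that an $\alpha$-accurate model of polynomial size exists for it. Fix one such model and repeat the argument. ∎

## 5 Failure mode of tests chosen using labels

The only expensive step in Theorem 1 is the search for a violation of (2). It is tempting to check (2) only on sets found by the supervised search, and to repair the model whenever a list grows too large. Those sets depend on the labels, and hence on $\mu$, so the repaired tests need not be admissible. The next proposition shows that this requirement cannot simply be dropped.

**Proposition 1.** *Let $D$ be uniform, let $f=\chi_{[k]}$ with $k\ge2$, and use the recoding for unknown rates. Almost surely, $\mathbb E_\theta\,\partial_kf\ne0$, but there is a number $q$ with $|q|\le(8/15)^{k-1}/(2|\mu_k|)$ for which the residual $g=\xi_k-q\chi_{[k-1]}(\xi)$ has zero correlation with $f$.*

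*Proof.* The pairs $(x_j,\xi_j)$ are independent, with $\mathbb E_\theta x_j=\mu_j$ and $v_j:=\mathbb E_\theta[x_j\xi_j]=(1-\mu_j^2)/2\in[15/32,1/2]$. Thus $\mathbb E_\theta\,\partial_kf=\prod_{j<k}\mu_j$, and
$$\mathbb E_\theta[fg]=v_k\prod_{j<k}\mu_j-q\mu_k\prod_{j<k}v_j.$$
Take $q=(v_k/\mu_k)\prod_{j<k}(\mu_j/v_j)$ and use $|\mu_j|\le1/4$. ∎

A typically exponentially small change in one predictor can therefore erase the signal. This is an obstacle to our argument and not a hardness result. We do not know whether one source suffices for polynomial time without preprocessing.

## 6 Examples

**Example 1 (independent bits).** If $D$ is a product distribution, the recoding for unknown rates makes $\xi$ uniform. The model $p_j=0$ satisfies (2) with $\alpha=0$. Preprocessing is then unnecessary, and the search is essentially that of Kalai and Teng.

**Example 2 (a shared hidden bit).** Let $D$ be uniform on $\{\pm(1,\dots,1)\}$, and let $f(x)=x_1$. With the same recoding, every set $T$ of odd size with $1\notin T$ satisfies
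$$\mathbb E_\theta[f(x)\chi_T(\xi)]=\rho_1\prod_{j\in T}\frac{\rho_j}{2}\ge\frac12\,4^{-|T|}.$$
Thus $n^{\Omega(\log n)}$ irrelevant monomials have inverse-polynomial correlation with the label. After replacing $\chi_T$ by $e_T$, Lemma 3 leaves only polynomially many.

**Example 3 (distributions with a learnable predictor).** Suppose that, for some class of distributions, a polynomial-time algorithm learns from samples of $\xi$ predictors satisfying
$$\mathbb E_\theta\big|p_j-\mathbb E_\theta[\xi_j\mid\xi_1,\dots,\xi_{j-1}]\big|\le\alpha/4^K.$$
Then (2) holds, and this algorithm can replace Pre. For such a class, the entire procedure takes polynomial time with one source.

## 7 Related work

The model and the question are due to Kalai and Teng (2008). We also take from them the search that extends sets one element at a time, and the use of negative moments for anti-concentration. Further results for smoothed product distributions appear in Kalai et al. (2009), Feldman (2012) and Brutzkus et al. (2020). The difficulty of reusing a perturbation after adapting to it already arises there, in connection with boosting.

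The closest result for dependent inputs is that of Chandrasekaran and Klivans (2025). They introduced the combination of a reusable unsupervised phase with a smoothed supervised phase. They perturb the external field of a Markov random field, so their theorem is not a special case of ours. Our unsupervised phase is slower in general, but it applies to every distribution and supports trees that depend on all $n$ variables. Without smoothing, Chandrasekaran et al. (2026) and Feng et al. (2026) learn constant-depth circuits in quasi-polynomial time under high-temperature graphical models. For the general model studied here, we know of no published improvement on $n^{O(\log s)}$.

Several of our tools are established ones.

- Lemma 2 is a boosting argument of the kind used for regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018).
- Products of exact conditional residuals are used as a Fourier basis for Bayesian networks by Heidari and Khardon (2025), who learn with membership queries.
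- The bound on the Fourier $\ell_1$ norm of a tree is due to Kushilevitz and Mansour (1993), and the fitting step follows Kalai et al. (2008).
- Truncating a power series after a conformal change of variable is familiar from approximate counting (Barvinok, 2016).

Learning from several product distributions was studied by Bshouty and Feldman (2002) and Arpe and Mossel (2010). Theorem 2 allows arbitrary dependence within each source.

## 8 Conclusion

We proved that randomly perturbed distributions admit polynomial-time learning of decision trees, given either a short summary of the inputs or a doubly logarithmic number of sources. In particular, any hardness in the model of Kalai and Teng must come from the difficulty of discovering the structure of the input distribution. Whether that difficulty can always be avoided with a single source remains open.

# Appendix

## A Proof of Theorem 3

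**Lemma 4.** *Let $P$ be a real polynomial in independent variables $u_1,\dots,u_d$.*

1. *Suppose that $u_j$ is uniform on an interval of length $l_j$, that $P$ has degree at most two in each variable, and that its coefficient of $\prod_ju_j^2$ is $A\ne0$. Then*
$$\mathbb E|P|^{-1/4}\le|A|^{-1/4}\prod_j\sqrt{8/l_j}.$$
2. *Suppose that each $u_j$ is uniform on $[0,c]$, that $P$ is affine in each variable, and that $M=\max_{[0,1]^d}|P|>0$. Then*
$$\mathbb E|P|^{-1/2}\le M^{-1/2}(4/\sqrt c)^d.$$

*Proof.* If $u$ is uniform on an interval of length $l$, then for every $\zeta\in\mathbb C$,
$$\mathbb E|u-\zeta|^{-1/2}\le\sqrt{8/l}.\tag{3}$$
The left side is largest when $\zeta$ is the midpoint, where equality holds.

For statement 1, fix all variables except $u_d$. Almost surely, $P=P_2\cdot(u_d-\zeta)(u_d-\zeta')$, where $P_2\ne0$ is the coefficient of $u_d^2$. Apply Cauchy–Schwarz and (3), and then induct on $P_2$.

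For statement 2, first let $d=1$. If the slope has absolute value at most $M/2$, then $|P|\ge M/2$ on $[0,1]$. Otherwise, (3) applies. In both cases, $\mathbb E|P|^{-1/2}\le4/\sqrt{cM}$.

For general $d$, let $u^*$ attain $M$. By the one-variable case, integrating $|P|^{-1/2}$ over $u_j$ gives at most $4/\sqrt c$ times its value at $u_j=u_j^*$. Apply this to each coordinate in turn. ∎

*Proof of Theorem 3.* Condition on $\rho$, on $g$, and on $(\mu_j)_{j\notin T}$. This fixes $\mathbb E_\theta\,\partial_Tf$, because $\partial_Tf$ does not read the bits in $T$. By admissibility, the variables $(\mu_j)_{j\in T}$ remain independent and uniform, on intervals of lengths
$$l_j=2\min(1-\rho_j,\;2c-1+\rho_j).$$

Expand $f$ and $g$ in monomials. Given $z$, the pairs $(x_j,\xi_j)$ are independent. Each term of $\mathbb E_\theta[f(x)g(\xi)\mid z]$ is therefore a constant times a product over $j$, whose $j$th factor is $1$ or one of
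$$\begin{aligned}
\mathbb E_\theta[x_j\mid z]&=\rho_jz_j+\mu_j,\\
\mathbb E_\theta[\xi_j\mid z]&=\kappa_j(\rho_jz_j-\nu_j),\\
\mathbb E_\theta[x_j\xi_j\mid z]&=\kappa_j\big(1-(\mu_j+\nu_j)(\rho_jz_j+\mu_j)\big).
\end{aligned}$$
Only the last factor contains $\mu_j^2$, and its coefficient is $-\kappa_j$. Hence $\mathbb E_\theta[fg]$ has degree at most two in each $\mu_j$, and its coefficient of $\prod_{j\in T}\mu_j^2$ is
$$A=\Big(\prod_{j\in T}(-\kappa_j)\Big)\,\mathbb E_\theta[\partial_Tf(x)\,\partial_Tg(\xi)].$$

If $|\mathbb E_\theta\,\partial_Tf|\ge\gamma$, then $|A|\ge3^{-|T|}\gamma/2$. By Lemma 4(1) and Markov's inequality, the conditional probability that $|\mathbb E_\theta[fg]|\le\tau$ is at most
$$(2\tau/\gamma)^{1/4}\prod_{j\in T}3^{1/4}\sqrt{8/l_j}.$$
The variables $l_j/(2c)$ are independent, with density $2v$ on $[0,1]$. Thus $\mathbb E\sqrt{8/l_j}=8/(3\sqrt c)$. Averaging and using $3^{1/4}\cdot8/3<4$ proves the theorem. ∎

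## B Proof of Lemma 1

We may assume that no variable is queried twice on a path. Write
$$f(x)=\sum_\ell y_\ell\prod_{j\in P_\ell}\frac{1+\sigma_{\ell j}x_j}{2},\tag{4}$$
where leaf $\ell$ has label $y_\ell$ and requires $x_j=\sigma_{\ell j}$ for $j\in P_\ell$. Each summand has Fourier $\ell_1$ norm one, so $\sum_U|\hat f(U)|\le s$.

### B.1 A continuation formula

Let $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<c/2\}$.

**Lemma 5.** *There is $\omega\in(0,1)$, depending only on $c$, with the following property. Put $C_0=1/(1-\omega)$. For each integer $M\ge0$, there are real numbers $\lambda_0,\dots,\lambda_M$ with $|\lambda_i|\le C_02^i$ such that every real polynomial $H(t)=\sum_iH_it^i$ satisfies*
$$\Big|H(1)-\sum_{i\le M}\lambda_iH_i\Big|\le C_0\,\omega^{M+1}\sup_\Omega|H|.$$

*Proof.* Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$. Put $w_0=\varphi^{-1}(1)$ and $\omega=|w_0|$.

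By Cauchy's estimate, the Taylor coefficients of $H\circ\varphi$ are bounded by $\sup_\Omega|H|$. Truncating this series at degree $M$ and evaluating at $w_0$ approximates $H(1)$ with the stated error.

Let $[w^m]$ denote extraction of the coefficient of $w^m$. The truncated sum equals
$$\sum_{i\le M}H_i\sum_{m=i}^Mw_0^m\,[w^m]\varphi(w)^i.$$
Since $|\varphi|\le2$, the inner sum has modulus at most $C_02^i$. Take $\lambda_i$ to be its real part. ∎

### B.2 Proof of statement 1

Let $K\ge2$ be the least integer with $C_0\omega^{K+1}s\le\varepsilon\delta/40$. Set
$$\gamma=\Big(\frac{\varepsilon\delta}{40\,C_06^Ks}\Big)^2,\qquad\mathcal H=\{U:|U|\le K,\ |\hat f(U)|\ge\gamma\}.$$
Let $\mathcal T$ consist of all nonempty subsets of members of $\mathcal H$. Then $|\mathcal T|\le2^Ks/\gamma$. With the coefficients of Lemma 5 for $M=K$, define
$$F=\sum_{U\in\mathcal H}\lambda_{|U|}\hat f(U)\chi_U.$$
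The coefficients of $F$ have $\ell_1$ norm at most $\Lambda=C_02^Ks$.

For fixed $x$, apply Lemma 5 to
$$H_x(t)=\sum_U\hat f(U)\chi_U(x)t^{|U|}=\sum_\ell y_\ell\prod_{j\in P_\ell}\frac{1+t\sigma_{\ell j}x_j}{2},$$
which satisfies $H_x(1)=f(x)$. On $\Omega$, a factor has modulus at most $1+c/4$ if $x_j=\sigma_{\ell j}$, and at most $1/2+c/4$ otherwise.

Given $z$, and averaging over $\theta$, the bits of $x$ are independent. Each differs from $\sigma_{\ell j}$ with probability at least $c/2$. The expected bound on each factor is therefore at most one, and
$$\mathbb E\sup_\Omega|H_x|\le s,$$
where the expectation is over both $\theta$ and $x$.

It remains to discard the small coefficients. A set $P$ has at most $3^K(4/3)^{|P|}$ subsets of size at most $K$. By (4) and subadditivity of the square root,
$$\sum_{|U|\le K}|\hat f(U)|^{1/2}\le\sum_\ell2^{-|P_\ell|/2}\,3^K(4/3)^{|P_\ell|}\le3^Ks.$$
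The coefficients of degree at most $K$ outside $\mathcal H$ thus have total absolute value at most $\sqrt\gamma\,3^Ks$. Consequently,
$$\mathbb E|f-F|\le C_0\omega^{K+1}s+C_06^Ks\sqrt\gamma\le\varepsilon\delta/20.$$
Markov's inequality over $\theta$ proves statement 1.

### B.3 Derivatives are unlikely to be small

**Lemma 6.** *For each $\eta\in(0,1/2]$, there is $\gamma_*=(\eta\gamma/(2^Ks))^{O(1)}$ such that, for every $D$ and every $T\in\mathcal T$,*
$$\Pr\big[\,|\mathbb E_\theta\,\partial_Tf|<\gamma_*\big]\le\eta.$$

*Proof.* Choose $U\in\mathcal H$ containing $T$. For any set $S$, put $G_S(\theta)=\mathbb E_\theta\,\partial_Sf$. This is defined on all of $[0,1]^{2n}$ and is affine in each pair $(a_j,b_j)$.

**Interpolation to the uniform distribution.** Let $\pi_{\ell j}=\Pr[x_j=\sigma_{\ell j}\mid z,\theta]$, which is one of $a_j$, $1-a_j$, $b_j$ and $1-b_j$. Move all flip rates linearly from their values in $\theta$ to $1/2$. Along this path, $G_U$ equals
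$$H(t)=2^{-|U|}\sum_{\ell:\,P_\ell\supseteq U}\pm\,\mathbb E_z\prod_{j\in P_\ell\setminus U}\Big(\pi_{\ell j}+t\big(\tfrac12-\pi_{\ell j}\big)\Big).\tag{5}$$
At $t=1$ the input is uniform, so $|H(1)|=|\hat f(U)|\ge\gamma$.

On $\Omega$, a factor in (5) has modulus at most $\max(\pi_{\ell j},1/2)+c/4$. Given $z$, these bounds are independent across $j$ and have mean at most $1-c/4$. Hence $\mathbb E\sup_\Omega|H|\le s$.

Let $M$ be the least integer with $3C_0\omega^{M+1}s/\eta\le\gamma/2$, and put $\gamma_1=\gamma/(4C_02^M)$. By Markov's inequality and Lemma 5, with probability at least $1-\eta/3$,
$$\sum_{i\le M}|H_i|\ge2\gamma_1.\tag{6}$$

**Reduction to a few coordinates.** Expanding (5) gives $H_i=\sum_{|W|=i}\Delta_W$, where $W$ ranges over sets disjoint from $U$ and
$$\Delta_W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}G_U(\theta^{W'}).\tag{7}$$
Here $\theta^{W'}$ is $\theta$ with both rates set to $1/2$ on $W'$. A leaf contributes to $\Delta_W$ only if $U\cup W\subseteq P_\ell$. Its contribution has absolute value at most
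$$2^{-|W|}\,\mathbb E_z\prod_{j\in P_\ell\setminus(U\cup W)}\pi_{\ell j}.$$

Let $L$ be the least integer with $(2/c)^Ms(1-c/4)^L\le\eta\gamma_1/3$. Let $\mathcal W$ contain all sets of size at most $M$ that lie in some $P_\ell\setminus U$ of size at most $L$. This family does not depend on $\theta$, and $|\mathcal W|\le2^Ls$. Only longer paths contribute to sets outside $\mathcal W$, so
$$\sum_{|W|\le M,\ W\notin\mathcal W}|\Delta_W|\le(2/c)^M\sum_{\ell:\,|P_\ell\setminus U|>L}\mathbb E_z\prod_{j\in P_\ell\setminus U}(\pi_{\ell j}+c/4).$$
The right side has expectation at most $\eta\gamma_1/3$, and so it exceeds $\gamma_1$ with probability at most $\eta/3$. Together with (6), this shows that with probability at least $1-2\eta/3$,
$$|\Delta_W|\ge\gamma_1/(2^Ls)\quad\text{for some }W\in\mathcal W.\tag{8}$$

**Anti-concentration.** For $W\in\mathcal W$, put $V=W\cup(U\setminus T)$. Let $N_W$ be the maximum of $|G_T|$ as the rates on $V$ range over $[0,1]$, with the other rates fixed.

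Setting $(a_j,b_j)$ to $(0,1)$ forces $x_j=1$, and setting it to $(1,0)$ forces $x_j=-1$. Each value of $G_U$ in (7) is therefore a signed average of values of $G_T$ covered by this maximum. It follows that $|\Delta_W|\le2^MN_W$. On the event (8), some $W\in\mathcal W$ thus has
$$N_W\ge\gamma_2:=\gamma_1/(2^{L+M}s).$$

The number $N_W$ depends only on the rates outside $V$. Condition on these rates, and apply Lemma 4(2) to the remaining $2|V|\le2(M+K)$ variables. This gives
$$\Pr\big[N_W\ge\gamma_2,\ |G_T(\theta)|<\gamma_*\big]\le(\gamma_*/\gamma_2)^{1/2}(16/c)^{M+K}.$$
Choose $\gamma_*$ so that the right side equals $\eta/(3\cdot2^Ls)$, and take a union bound over $\mathcal W$. Since $M,L=O(\log(s/(\eta\gamma)))$, this $\gamma_*$ has the required size. ∎

### B.4 Proof of statement 2

Apply Lemma 6 with $\eta=\delta\gamma/(20K2^Ks)$. Define $\tau$ by
$$2(\tau/\gamma_*)^{1/4}(4/\sqrt c)^K=\eta.$$
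Then $1/\tau=(s/(\varepsilon\delta))^{O(1)}$. By Lemma 6 and Theorem 3, each $T\in\mathcal T$ has $|\mathbb E_\theta[fg_T]|<\tau$ with probability at most $2\eta$. A union bound over at most $2^Ks/\gamma$ sets completes the proof of Lemma 1. ∎

## C Proof of Theorem 2

By ignoring extra sources, we may assume that $r\le\lceil\log_2K\rceil\le K$. Put $R=\lceil K^{1/(r+1)}\rceil$. Each source uses its own recoding for unknown rates. As in Section 4, we first treat these recodings as exact.

**Algorithm.** Let $\mathcal L_0$ consist of all singletons. For $i\ge1$, let $\mathcal C_i$ consist of the nonempty sets of size at most $K$ that are unions of at most $R$ members of $\mathcal L_{i-1}$.

Stage $i\le r$ uses only source $i$. For each $d\le K$ separately, index a matrix and a vector by the members of $\mathcal C_i$ of size $d$:
$$\Gamma_{TU}=\mathbb E_\theta[\chi_T(\xi)\chi_U(\xi)],\qquad v_T=\mathbb E_\theta[f(x)\chi_T(\xi)].$$
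Estimate each coordinate of $\beta=(\Gamma+I)^{-1}v$ within $\tau/4$. Put $T$ in $\mathcal L_i$ if its estimate has absolute value at least $3\tau/4$. Abort if $|\mathcal L_i|>4K/\tau^2$.

Finally, run the fitting step of Section 4 on $\mathcal C_{r+1}\cup\{\emptyset\}$, with fresh examples from the first source.

**Running time.** The vector $\beta$ minimizes
$$\mathbb E_\theta\Big(f(x)-\sum_T\beta_T\chi_T(\xi)\Big)^2+\|\beta\|_2^2.$$
This objective equals one at the origin, so $\|\beta\|_2\le1$. Accurate estimates therefore retain at most $4/\tau^2$ sets of each size, and the algorithm does not abort.

Suppose that there are $N$ candidates. Let $\hat\Gamma$ and $\hat v$ be empirical versions of $\Gamma$ and $v$, with entrywise error at most $\tau/(8N)$. The empirical Gram matrix is positive semidefinite, so $\hat\beta=(\hat\Gamma+I)^{-1}\hat v$ satisfies
$$\|\hat\beta-\beta\|_2\le\|\hat v-v\|_2+\|\hat\Gamma-\Gamma\|_{\mathrm{op}}\|\beta\|_2\le\tau/4.$$
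We have $N\le(1+\max(n,4K/\tau^2))^R=Q^{O(R)}$. By Hoeffding's inequality, all estimates can be made accurate with probability at least $1-\delta/10$ in total time $Q^{O(R)}$.

**Correctness.** For a candidate $T$ at stage $i$, we have $\beta_T=\mathbb E_\theta[f(x)g_T(\xi)]$, where
$$g_T=\sum_U[(\Gamma+I)^{-1}]_{TU}\,\chi_U.$$
All sets in this sum have size $|T|$. Hence
$$\partial_Tg_T=[(\Gamma+I)^{-1}]_{TT}\ge\frac1{\Gamma_{TT}+1}=\frac12,$$
where we used $(A^{-1})_{TT}\ge1/A_{TT}$ for positive definite $A$.

The family $\mathcal C_i$ depends only on earlier sources. Given that family, $\Gamma$ depends only on $D^{(i)}$ and $\rho^{(i)}$. Thus $g_T$ is an admissible test for $T$ with respect to source $i$. For $T\in\mathcal T\setminus\mathcal C_i$, define $g_T=\chi_T$.

The family $\mathcal T$ is the same for every source. By Lemma 1(2) and a union bound over stages, with probability at least $1-\delta/10$, every $T\in\mathcal T\cap\mathcal C_i$ has $|\beta_T|\ge\tau$ at every stage $i$.

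A member of $\mathcal T$ of size at most $R^i$ splits into at most $R$ members of $\mathcal T$ of size at most $R^{i-1}$. By induction, $\mathcal L_i$ contains every member of $\mathcal T$ of size at most $R^i$. Since $R^{r+1}\ge K$, we obtain $\mathcal T\subseteq\mathcal C_{r+1}$.

The fitting and coupling arguments of Section 4 now give error at most $\varepsilon$ with probability at least $1-\delta$. For $r=\lceil\log_2K\rceil$, we have $R=2$, and the running time is polynomial. ∎
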